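# The price of multiple data segments under noise: a minimax law for unevenly excited archives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how accurately a stable linear system with at most $n$ states and gain at most one can be identified from an archive of noisy records with arbitrary initial states. The inputs are independent Gaussian variables whose known variances may change with time and may vanish. The noise is Gaussian and independent of the inputs. Give each sample its signal-to-noise ratio $\rho$ and its distance $d$ from the nearer end of its record, and let $h$ solve
$$h=\sum_{\text{samples}}\rho\,\min\{1,d/h\}^{4n-1}.$$
Then the minimax squared $\mathcal H_2$ error is $\min\{1,n/h\}$, up to powers of the logarithm of the longest record length. We prove this under two conditions. A fixed fraction of the excitation must lie more than $2n$ samples from the ends. Each record must have either bounded $\rho$, or constant $\rho$ and length at least a logarithmic multiple of $n$. The rate is attained by convex programming, and it yields an additive test for deciding which segments of an archive to keep.

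## 1 Introduction

Operational data come in pieces, and most of each piece is barely excited. Holcomb and Bitmead [1] showed that a system can still be identified exactly from such pieces. They gave a rank test for the adequacy of a collection of noise-free records, and found that each extra segment costs only the few samples needed to fix its initial state. For noisy data they inspected singular values, and they left the systematic selection of segments as an open problem.

We ask what an archive is worth in the presence of noise, and which parts of it carry that worth. We answer in the minimax sense, for stable systems of bounded gain with independent Gaussian inputs, under the two conditions stated in the abstract. Samples far from the ends of their records pool as if the data were contiguous. Samples near an end are discounted by the power $4n-1$ of their distance from it.

The price of segmentation can therefore be high. With $j$ records of a fixed, sufficiently large length and fixed excitation, the worst-case squared error decays like $j^{-1/(4n)}$ rather than $1/j$. Moreover, the quiet samples around a burst of excitation matter, because they keep the burst away from the ends.

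The noise-free theory is well developed. Van Waarde et al. [2] extended the fundamental lemma of Willems et al. [3] to several records, and Markovsky and Dörfler [4] gave necessary and sufficient identifiability conditions. On selection, Carrette et al. [5] showed that discarding poorly excited data can improve a particular estimator. Peretzki et al. [6] proposed screening tests for plant histories. These works do not determine the best attainable accuracy.

For noisy data, Zheng and Li [7] estimate the Markov parameters that fit within independent rollouts. Kiani and Lagoa [8] study consistency for a fixed system as the number of fragments grows. Single-record bounds appear in [9,10]. The closest such result is due to Lee [11], who obtains squared $\mathcal H_2$ error of order $n/T$ from $T$ samples, up to logarithms. When the state is measured, Tu et al. [12] show that sufficiently many short trajectories are as useful as independent samples. Also with measured states, Peregudin and Dinh [13] show that slow plants require long experiments for robust stabilization. To our knowledge, matching bounds for systems with hidden state, in terms of the lengths and excitation profiles of the records, have not been published.

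Several of our tools are borrowed.

- Synthesizing the response to a sinusoid from data is a standard use of the fundamental lemma; see Markovsky and Ossareh [14].
- Fitting a filter by convex optimization, and analyzing it by commuting it with an ideal filter, is the method of Juditsky and Nemirovski [15].
- Lemma 1(i) is the Christoffel function identity used by Ostrovskii [16].
- The choice of scale follows Lepskii [17], and the extrapolation inequality in Lemma 1 is a form of Turán's [18].

Exponents that deteriorate with model order also occur for finite mixtures [19].

Section 2 describes the archive and Section 3 the algorithm. Theorem 1 is stated in Section 4, with an example, and proved in Section 5. Section 6 applies it to the selection of segments.

## 2 The archive

### 2.1 System and data

Record $i\in\{1,\dots,j\}$ consists of $u_{i,t}\in\mathbb R^m$ and $y_{i,t}\in\mathbb R^p$ for $0\le t<T_i$, where
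$$x_{i,t+1}=Ax_{i,t}+Bu_{i,t},\qquad y_{i,t}=Cx_{i,t}+Du_{i,t}+e_{i,t}. \tag{1}$$
Write
$$G(z)=D+C(zI-A)^{-1}B=\sum_{t\ge0}g_tz^{-t},\qquad \|G\|^2=\sum_{t\ge 0}\|g_t\|_F^2 .$$
For $n\ge1$, let $\mathcal G_n$ be the class of real systems with at most $n$ states, all eigenvalues of $A$ in the open unit disc, and $\|G\|_{\mathcal H_\infty}\le1$. No stability margin, controllability or observability is assumed.

**Assumption 1.** The inputs are independent, with $u_{i,t}\sim\mathcal N(0,\rho_{i,t}I_m)$. The numbers $\rho_{i,t}\ge0$ are known and not all zero. The vector of all noise samples is zero-mean Gaussian and independent of the inputs, with unknown covariance at most $I$. The initial states $x_{i,0}$ are arbitrary and may depend on the inputs and the noise.

Independent records with different known noise bounds are brought to this form by rescaling each one. Thus $\rho_{i,t}$ is a signal-to-noise ratio. We call it the *excitation* of the sample.

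### 2.2 Depth and effective size

The *depth* of a sample is its distance from the nearest time outside its record,
$$d_{i,t}=\min\{t+1,\;T_i-t\}.$$
For $\tau>0$ put
$$w_\tau(d)=\min\{1,d/\tau\}^{4n-1},\qquad \Psi(\tau)=\sum_{i,t}\rho_{i,t}\,w_\tau(d_{i,t}).$$
The function $\Psi$ is positive, continuous and nonincreasing. Hence there is a unique $h>0$ with
$$\Psi(h)=h. \tag{2}$$
We call $h$ the *effective size* of the archive. Let $T_{\max}=\max_iT_i$ and $L=\log T_{\max}$.

**Assumption 2.** For a constant $\Lambda\ge1$:

(a) The samples of depth greater than $2n$ carry at least a fraction $1/\Lambda$ of the total excitation $\sum\rho_{i,t}$.

(b) Each record is weak or steady. It is *weak* if $\rho_{i,t}\le\Lambda$ for all $t$. It is *steady* if $\rho_{i,t}$ is constant in $t$ and $T_i\ge c_0nL$.

Here $c_0$ is a sufficiently large constant depending only on $m$ and $p$. A weak record may have any length and any pattern of bursts and silences. A steady record may have any signal-to-noise ratio. Part (a) implies $T_{\max}\ge5$, so $L>1$.

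The *minimax error* $\mathcal R$ is the infimum of the numbers $R$ for which some estimator, possibly randomized, satisfies
$$\mathbb P\big(\|\hat G-G\|^2\le R\big)\ge0.9$$
for every system in $\mathcal G_n$ and all noises and initial states allowed by Assumption 1. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide constants depending only on $m$, $p$ and $\Lambda$.

## 3 Multi-record identification algorithm

The constants $c_1,c_2$ below are fixed in Lemma 3.

**Step A.i: Select samples.** Sort the samples of depth greater than $2n$ into $O(L)$ groups.

- Samples from weak records are grouped by depth, in ranges $[d,2d)$ with $d=(2n+1)2^r$, $r\ge0$.
- The other samples are grouped by the length of their record, in ranges $[4d,8d)$ with $d=2^r$.

Take the group with the largest total of $\rho_{i,t}w_h(d_{i,t})$, and let $S$ consist of its samples of depth at least $d$. Put $E=\sum_S\rho_{i,t}$, and let $\bar\rho$ be the largest excitation in the records that meet $S$.

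A *scale* is a number $k=(n+1)2^r$, $r\ge0$, such that
$$2k-1\le d,\qquad k\le E/(c_1\bar\rho L). \tag{3}$$
Let $\bar k$ be the largest scale. If there is none, return zero.

**Step A.ii: Form the data matrices.** For each scale put $\ell=2k-1$. Form the block matrices $\mathbb U_k,\mathbb Y_k$ with blocks
$$(\mathbb U_k)_{ab}=\sum_{(i,t)\in S}u_{i,t+a-b}u_{i,t}^T,\qquad(\mathbb Y_k)_{ab}=\sum_{(i,t)\in S}y_{i,t+a-b}u_{i,t}^T,\qquad 0\le a,b<\ell .$$
All these samples exist because $\ell\le d$. Each column is a linear combination of length-$\ell$ windows of the records. The multi-record data equation of [1] therefore holds:
$$\mathbb Y_k=\Gamma_\ell\mathbb X_k+H_\ell\mathbb U_k+\mathbb N_k. \tag{4}$$
Here $\Gamma_\ell$ is the extended observability matrix and $H_\ell$ is the block-Toeplitz matrix of Markov parameters. The matrix $\mathbb X_k$ is unknown, and $\mathbb N_k$ is formed from $e$ as $\mathbb Y_k$ is from $y$. If some $\mathbb U_k$ is singular, return zero.

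**Step A.iii: Estimate one frequency.** Fix $z=e^{\mathrm i\omega}$, an input channel $\beta$ and an output channel $\alpha$. Let $f\in\mathbb C^{m\ell}$ be the input equal to $z^a$ at time $a$ in channel $\beta$, and zero in the other channels. Let $v\in\mathbb C^\ell$ be channel $\alpha$ of $\mathbb Y_k\mathbb U_k^{-1}f$. By (4),
$$v_a=G_{\alpha\beta}(z)\,z^a+o_a+\xi_a,\qquad 0\le a<\ell, \tag{5}$$
where $o$ is a free response and $\xi$ is channel $\alpha$ of $\mathbb N_k\mathbb U_k^{-1}f$.

Let $\sigma$ denote the forward shift, and let $\|\varphi\|_1,\|\varphi\|_2$ denote norms of the coefficient vector of a polynomial $\varphi$. Put $\eta_k=c_2\sqrt{kL/E}$. Minimize
$$J(\varphi,\gamma)=\max_{0\le a<k}\big|(\varphi(\sigma)v)_a-\gamma z^a\big|+\eta_k\|\varphi\|_1 \tag{6}$$
over $\gamma\in\mathbb C$ and complex polynomials $\varphi$ of degree less than $k$ with $\varphi(z)=1$. This is a second-order cone program. Call a minimizer $(\hat\varphi_k,\hat\gamma_k)$.

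**Step A.iv: Choose the scale and assemble the model.** Let $\hat k$ be the smallest scale such that
$$|\hat\gamma_{\hat k}-\hat\gamma_k|\le8\eta_k\quad\text{for every scale }k\ge\hat k. \tag{7}$$
Let $\tilde G_{\alpha\beta}(\omega)$ be the projection of $\hat\gamma_{\hat k}$ onto the closed unit disc.

Put $M=\lceil h\rceil$ and draw $\upsilon$ uniformly from $[0,1]$. Compute $\tilde G$ at the frequencies $2\pi(l+\upsilon)/M$, $0\le l<M$. Interpolate these values by $P(z)=\sum_{t<M}\hat g_tz^{-t}$, and return the model with Markov parameters $\operatorname{Re}\hat g_t$.

In total the algorithm solves $O(ML)$ cone programs, each with $O(T_{\max})$ variables.

## 4 Attainable accuracy from multiple data records

**Theorem 1.** *Under Assumptions 1 and 2,*
$$\frac1L\min\Big\{1,\frac nh\Big\}\;\lesssim\;\mathcal R\;\lesssim\;L^3\min\Big\{1,\frac nh\Big\}.$$
*The algorithm of Section 3 attains the upper bound. The lower bound holds already for white noise of unit variance and does not require Assumption 2(b). If the excitation is constant within each record, the lower bound holds even when every record is known to start from rest.*

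Neither the constants nor the logarithms depend on the number of records.

**Corollary 1.** *Suppose Assumption 1 holds for $j$ records with common length $T\ge c_0n\log T$, $T\ge5$, and common constant excitation $\rho$. Then, up to powers of $\log T$, the minimax error is*
$$\min\Big\{1,\ \frac nT\max\big\{(j\rho)^{-1},\,(j\rho)^{-1/(4n)}\big\}\Big\}.$$

*Proof.* Assumption 2 holds with $\Lambda=2$. The solution of $\tau=Ew_\tau(d)$ is
$$\min\{E,\ (Ed^{4n-1})^{1/(4n)}\}. \tag{8}$$
At least half of the samples have depth at least $T/4$, so
$$\tfrac12j\rho T\,w_\tau(T/4)\le\Psi(\tau)\le j\rho T\,w_\tau(T).$$
Hence $h\asymp T\min\{j\rho,(j\rho)^{1/(4n)}\}$, and Theorem 1 applies. $\square$

Thus the records pool at the parametric rate $n/(j\rho T)$ until $j$ reaches $1/\rho$. Beyond that point, further records contribute only through the exponent $1/(4n)$.

### 4.1 Example

Take $m=p=1$ and $n=2$. Suppose the archive contains $10^4$ isolated events, each a single input sample with $\rho=1$. Each event is stored at the center of an otherwise unexcited record of length $2d-1$, with $d\ge5$. Without noise, any one of these records identifies a minimal second-order system, because its input is persistently exciting of order five [3].

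With noise, (8) gives $h=\min\{10^4,(10^4d^7)^{1/8}\}$.

| depth $d$ | $10$ | $100$ | $1000$ | $10^4$ or more |
|---|---|---|---|---|
| effective size $h$ (rounded) | $24$ | $178$ | $1334$ | $10^4$ |

These archives contain the same input energy, and without noise all pass the rank test of [1]. In the first three columns, doubling $h$ takes $256$ times as many events, or records about $2.2$ times as long.

## 5 Theory

The upper bound uses the following objects.

**Measure $\mu$.** This is Lebesgue measure on $[-\pi,\pi]$, normalized to have mass one.

**Annihilating filters $V_k$.** Let $\chi$ be the characteristic polynomial of $A$, multiplied by a power of $z$ so that it has degree $n$. For $k>n$, $V_k$ is the space of complex multiples of $\chi$ of degree less than $k$. Its members annihilate every free response.

**Visibility $\kappa_k$.** This is the function
$$\kappa_k(\omega)=\max_{0\ne\varphi\in V_k}\frac{|\varphi(e^{\mathrm i\omega})|^2}{k\|\varphi\|_2^2}=\min_{\chi(\sigma)o=0}\ \frac1k\sum_{t=0}^{k-1}|e^{\mathrm i\omega t}-o_t|^2. \tag{9}$$
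The two expressions agree because $V_k$ is the annihilator in $\mathbb C^k$ of the solutions of $\chi(\sigma)o=0$. Clearly $0<\kappa_k\le1$.

**Lemma 1.** *Let $k>n$.*

*(i) $\int\kappa_k\,d\mu=1-n/k$. In particular, $\mu\{\kappa_k\le\frac12\}\le2n/k$.*

*(ii) For $0<x\le\frac12$, $\ \mu\{\kappa_k\le x\}\le512\,(n/k)\,x^{1/(2n)}$.*

*Proof.* (i) For an orthonormal basis $\varphi_1,\dots,\varphi_{k-n}$ of $V_k$ we have $k\kappa_k(\omega)=\sum_l|\varphi_l(e^{\mathrm i\omega})|^2$. Integrate, and apply Markov's inequality to $1-\kappa_k$.

(ii) We first show that
$$\kappa_{k'}\le(64k'/k)^{2n}\kappa_k\qquad\text{for }k'\ge k. \tag{10}$$
Let $r_t=e^{\mathrm i\omega t}-o_t$ be the minimizing residual in (9), continued to all $t\ge0$. It satisfies a recurrence of order $n+1$ with roots $\lambda_0,\dots,\lambda_n$ in the closed unit disc.

Put $b=\lfloor k/(n+1)\rfloor\ge k/(4n)$. For $0\le a<b$, the sequence $F_s=r_{a+bs}$ is annihilated by $\prod_l(\sigma-\lambda_l^b)$. Its terms $F_0,\dots,F_n$ are among $r_0,\dots,r_{k-1}$.

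Expand $z^s$ modulo $\prod_l(z-\lambda_l^b)$ by Newton's interpolation formula. The divided difference of order $l$ has modulus at most $\binom sl$, and the $l$th Newton polynomial has $\|\cdot\|_1\le2^l$. Let $Q=\lceil k'/b\rceil$, so that $n<Q\le5nk'/k$. For $s<Q$,
$$|F_s|\le2^n\sum_{l\le n}\binom Ql\max_{s'\le n}|F_{s'}|\le(10ek'/k)^n\max_{s'\le n}|F_{s'}|.$$
Squaring and summing over $s$ and $a$ gives
$$k'\kappa_{k'}\le\sum_{t<k'}|r_t|^2\le\frac{5nk'}{k}\,(10ek'/k)^{2n}\,k\kappa_k .$$
Since $10e\,(5n)^{1/(2n)}<64$, this proves (10).

Now put $y=x^{1/(2n)}$. If $y\ge1/128$, then (ii) follows from (i). Otherwise take $k'=\lfloor k/(128y)\rfloor$, which is at least $k$ and at least $k/(256y)$. By (10), $\kappa_k\le x$ implies $\kappa_{k'}\le\frac12$. Apply (i) to $k'$. $\square$

**Lemma 2.** *If $\max_a|\xi_a|\le\eta_k$ in (5), then $|\hat\gamma_k-G_{\alpha\beta}(z)|\le2\eta_k/\kappa_k(\omega)$.*

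*Proof.* Write $\gamma=G_{\alpha\beta}(z)$. Let $\varphi$ attain the maximum in (9), scaled so that $\varphi(z)=1$. Then $\|\varphi\|_1^2\le k\|\varphi\|_2^2=1/\kappa_k$. Since $\varphi$ annihilates $o$,
$$|(\varphi(\sigma)v)_a-\gamma z^a|\le\eta_k\|\varphi\|_1,\qquad 0\le a<k.$$
Hence $J(\hat\varphi_k,\hat\gamma_k)\le J(\varphi,\gamma)\le2\eta_k\|\varphi\|_1$.

Let $\hat r$ be the first term of $J(\hat\varphi_k,\hat\gamma_k)$. Evaluate the number $(\varphi(\sigma)\hat\varphi_k(\sigma)v)_0$ in both orders. Applying $\hat\varphi_k$ first shows that it is within $\|\varphi\|_1\hat r$ of $\hat\gamma_k$. Applying $\varphi$ first shows that it is within $\eta_k\|\hat\varphi_k\|_1\|\varphi\|_1$ of $\gamma$. Therefore
$$|\hat\gamma_k-\gamma|\le\|\varphi\|_1J(\hat\varphi_k,\hat\gamma_k)\le2\eta_k/\kappa_k .\qquad\square$$

**Lemma 3.** *There are $c_1,c_2$, depending only on $m$ and $p$, for which the following holds with probability at least $0.96$. Every $\mathbb U_k$ is invertible, and $|\xi_a|\le\eta_k$ for all scales, times, channels and frequencies.*

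*Proof.* We use two standard facts. By Bernstein's inequality, a trigonometric polynomial of degree at most $\ell$ is bounded by twice its maximum over $7\ell$ equally spaced points. By the Hanson–Wright inequality [20], for a standard Gaussian vector $g$, a real matrix $Q$ and an absolute constant $c>0$,
$$\mathbb P(|g^TQg-\operatorname{tr}Q|>x)\le2\exp\big(-c\min\{x^2/\|Q\|_F^2,\ x/\|Q\|_{\rm op}\}\big).$$

Let $\ell=2\bar k-1$. The matrix $\mathbb U_{\bar k}-EI$ is block Toeplitz, so its operator norm is at most the supremum norm of its symbol
$$\sum_{|s|<\ell}e^{\mathrm is\omega}\sum_{(i,t)\in S}u_{i,t+s}u_{i,t}^T-EI .$$
The real and imaginary parts of each entry are centered quadratic forms in the standardized inputs. The matrix $Q$ of such a form has at most $2\ell$ nonzero entries in each row and column, of modulus at most $(\rho_{i,t+s}\rho_{i,t})^{1/2}$. By (3),
$$\|Q\|_{\rm op}\le2\ell\bar\rho\le\frac{4E}{c_1L},\qquad\|Q\|_F^2\le2\ell\bar\rho E\le\frac{4E^2}{c_1L}.$$
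Since $\ell\le e^L$, a union bound over the grid gives $\|\mathbb U_{\bar k}-EI\|_{\rm op}\le E/2$ with probability at least $0.99$, once $c_1$ is large.

Let $\tilde u$ equal $u$ on $S$ and zero elsewhere, and let $\tilde{\mathbb U}_k$ be formed like $\mathbb U_k$ from $\tilde u$. The same argument gives $\|\tilde{\mathbb U}_{\bar k}-EI\|_{\rm op}\le E/2$ with probability at least $0.99$. Both bounds pass to smaller scales, whose matrices are principal submatrices.

Condition on inputs satisfying these bounds. At scale $k$ put $\psi=\mathbb U_k^{-1}f$, with blocks $\psi_b$. Then $\xi_a$ is a linear form in channel $\alpha$ of the noise. The coefficient of the sample $(i,t+a)$ is $\sum_b\tilde u_{i,t+b}^T\psi_b$. Hence
$$\mathbb E|\xi_a|^2\le\psi^*\tilde{\mathbb U}_k\psi\le\frac{3E}2\cdot\frac{4(2k-1)}{E^2}\le\frac{12k}E .$$
Also $\xi_a$ is a polynomial in $e^{\mathrm i\omega}$ of degree less than $2k-1$. Using the grids, it suffices to bound $O(L\bar k^2)$ Gaussian variables. Their tail bounds give the claim with conditional probability at least $0.98$, once $c_2$ is large. $\square$

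For the lower bound we need many systems whose differences take a long time to appear. We use a classical ladder network and vary only the load at its far end. Let $\mathrm H$ denote Hamming distance. Two points of $\{0,1\}^r$ are *neighbors* if $\mathrm H=1$.

**Lemma 4.** *Let $\tau\ge2n+1$ and $0<\varepsilon\le10^{-3}$. There are $r\ge1$ and scalar systems $G_\theta\in\mathcal G_n$, $\theta\in\{0,1\}^r$, with no pole at zero, such that*
$$\|G_\theta-G_{\theta'}\|^2\gtrsim\frac{\varepsilon n}{\tau L}\cdot\frac{\mathrm H(\theta,\theta')}r. \tag{11}$$
*For neighbors, expand $\Delta=G_\theta-G_{\theta'}$ as $\sum_{t\ge0}\delta_t^+z^{-t}$ at infinity and as $\sum_{t\ge0}\delta_t^-z^t$ at zero. Then*
$$\sum_{t<d}(\delta_t^\pm)^2\le\frac\varepsilon\tau\,w_\tau(\max\{d,2n+1\})\qquad\text{for }d\le\tau, \tag{12}$$
$$\|\Delta\|^2\le20\varepsilon/\tau\qquad\text{if }\tau<T_{\max}. \tag{13}$$

*Proof.* If $\tau\ge T_{\max}$, put $q=1$ and $W=\varepsilon n/\tau$. Otherwise put $q=\lceil n/(16L)\rceil$ and $W=\varepsilon q/\tau$. Let $n_0=n-8(q-1)$. In both cases
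$$\frac{\varepsilon n}{16L\tau}\le W\le\frac{\varepsilon n}\tau<1,\qquad n_0\ge\frac n2,\qquad\tau^{4(n-n_0)}\le e^{2n}. \tag{14}$$

*The load.* Let $K(x)=q^{-1}\sum_{t<q}x^t$. For each $q$th root of unity $\zeta$ choose $\theta_\zeta\in\{0,1\}$, subject to $\theta_{\bar\zeta}=\theta_\zeta$. This leaves $r\ge q/2$ free bits. Define the real polynomial
$$p_\theta(x)=\sum_\zeta\theta_\zeta K(x/\zeta)^2,$$
of degree at most $2q-2$. On the unit circle $\sum_\zeta|K(x/\zeta)|^2=1$. So $p_\theta$ and $p_\theta-p_{\theta'}$ are bounded by one on the unit disc.

We have $p_\theta(\zeta)=\theta_\zeta$. The mean square over the $\zeta$ of a polynomial of degree less than $2q$ is at most twice its squared norm. Also $\|K^2\|_2^2\le1/q$. Thus
$$\|p_\theta-p_{\theta'}\|_2^2\ge\frac{\mathrm H(\theta,\theta')}{2q},\qquad\text{and}\qquad\|p_\theta-p_{\theta'}\|_2^2\le\frac4q\ \text{ for neighbors.} \tag{15}$$

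For $q>1$, let $b(s)$ be the Butterworth polynomial of degree $4(q-1)$. It is real and monic, its roots lie on the unit circle in the open left half-plane, and $|b(\mathrm i\nu)|^2=1+\nu^{8(q-1)}$. For $q=1$, let $b=1$. Put
$$\Theta(s)=2+\frac{p_\theta(x^2)}{b(s)},\qquad x=\frac{1-s}{1+s}.$$
This rational function has degree at most $8(q-1)$. Primes will mark quantities belonging to $\theta'$. We claim that
$$|\Theta-2|\le1\ \text{ and }\ |\Theta-\Theta'|\le1\qquad\text{if }\operatorname{Re}s\ge0\text{ or }|s|\ge3 .$$
In the first region $|x|\le1$ and $|b|\ge1$. In the second, $|x|\le2$, so the numerators are at most $2^{4(q-1)}$ in modulus by the maximum principle, while $|b|\ge2^{4(q-1)}$.

*The ladder.* Define
$$P_{-1}=\Theta,\quad P_0=1,\quad P_{l+1}=sP_l+P_{l-1},\qquad a=P_{n_0}+P_{n_0-1},\qquad F=P_{n_0-1}/a .$$
Then $F$ has degree at most $n_0+8(q-1)=n$. The quantity $P_{l-1}P_l'-P_{l-1}'P_l$ only changes sign as $l$ increases, so
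$$F-F'=\pm\frac{\Theta-\Theta'}{aa'}. \tag{16}$$
We need three estimates of $a$.

1. Let $\operatorname{Re}s\ge0$. The recurrence shows that $\operatorname{Re}(P_l\bar P_{l-1})$ is nondecreasing in $l$, and it starts at $\operatorname{Re}\Theta\ge1$. Hence $|a|\ge2$ and $|F|\le1$.

2. Let $s=\mathrm i\nu$ with $|\nu|\le1$. The characteristic roots of the recurrence have modulus one and are at least $\sqrt3$ apart. Since $|P_1|\le4$, each enters $P_l$ with a coefficient of modulus at most $5/\sqrt3<3$. Hence $|a|\le12$.

3. Let $|s|\ge8$. The ratios $Z_l=P_l/P_{l-1}$ satisfy $Z_1=s+\Theta$ and $Z_{l+1}=s+1/Z_l$, so $|Z_l|\ge|s|-3$. As $a=Z_1\cdots Z_{n_0-1}(1+Z_{n_0})$, we get $|a|\ge(|s|/2)^{n_0}$ and $|F|\le2/|s|$.

Now set
$$G_\theta(z)=F\Big(\frac{z-1}{W(z+1)}\Big).$$
By estimates 1 and 3, $G_\theta\in\mathcal G_n$. It has no pole at $z=0$, which corresponds to $s=-1/W$.

*Norms.* On the unit circle, $s=\mathrm i\nu$ with $\omega=2\arctan(W\nu)$, and $x=e^{-\mathrm i\phi}$ with $\phi=2\arctan\nu$.

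On $|\nu|\le1$ we have $d\omega\ge W\,d\phi$ and $|b|\le\sqrt2$, and $x^2$ traverses the whole circle. Estimate 2 and (16) give
$$\|G_\theta-G_{\theta'}\|^2\gtrsim W\|p_\theta-p_{\theta'}\|_2^2.$$
With (14), (15) and $q\le2r$, this proves (11).

For all real $\nu$, estimates 1 and 3 give $|F-F'|^2\le5|(p_\theta-p_{\theta'})(x^2)|^2/(1+\nu^2)$. Also $d\omega\le W(1+\nu^2)\,d\phi$. So neighbors satisfy $\|\Delta\|^2\le20W/q$, which proves (13).

*Early coefficients.* It suffices to prove (12) for $2n<d\le\tau$. Put $R=1+n/d<2$. For $|z|\ge R$ we have $|s|\ge n/(3dW)\ge8$, and replacing $z$ by $1/z$ only changes the sign of $s$. By estimate 3 and (16), both $\Delta(z)$ and $\Delta(1/z)$ are analytic on $|z|\ge R$, including at infinity. On $|z|=R$ both are bounded by $(6W/|z-1|)^{2n_0}$.

On that circle $|z-1|\ge n/d$, and the mean of $|z-1|^{-2}$ is $1/(R^2-1)\le d/(2n)$. Parseval's identity and (14) now give
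$$\sum_{t<d}(\delta^\pm_t)^2\le R^{2d}\,\frac n{2d}\Big(\frac{6Wd}n\Big)^{4n_0}\le\frac n2\,e^{4n}(6\varepsilon)^{2n}\,\frac{w_\tau(d)}\tau .$$
For $\varepsilon\le10^{-3}$ we have $\frac n2e^{4n}(6\varepsilon)^{2n}\le\frac n2(2\varepsilon)^n\le\varepsilon$. This proves (12). $\square$

### Proof of Theorem 1

Since $w_\tau(d)$ is nondecreasing in $d$, Assumption 2(a) gives, for every $\tau>0$,
$$\Psi(\tau)\le\sum_{i,t}\rho_{i,t}w_\tau(\max\{d_{i,t},2n+1\})\le\Lambda\sum_{d_{i,t}>2n}\rho_{i,t}w_\tau(d_{i,t})\le\Lambda\Psi(\tau). \tag{17}$$

**Upper bound: the selected samples.** By (2) and (17), the group chosen in Step A.i has total $\gtrsim h/L$. Its samples have depth at most $4d$, and $S$ carries at least half of its excitation. Hence
$$E\,w_h(4d)\gtrsim h/L,\qquad\text{and in particular}\quad E\gtrsim h/L. \tag{18}$$

For a steady group, each of its records has at least $2d$ samples in $S$, so $E/\bar\rho\ge2d$. Also $d>c_0nL/8$, so a scale exists when $c_0$ is large.

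For a weak group, $d\ge2n+1$ and $E/\bar\rho\gtrsim h/L$. So a scale can fail to exist only if $h\lesssim nL^2$. In that case the zero estimate satisfies the theorem.

We may therefore assume that a scale exists. In both cases (3) then gives
$$\bar k\gtrsim\min\{4d,h\}/L^2. \tag{19}$$

**Upper bound: error over frequency.** Work on the event of Lemma 3 and fix an entry $(\alpha,\beta)$.

Suppose first that $\kappa_{\bar k}(\omega)\ge\frac12$. Let $k^\circ(\omega)$ be the smallest scale such that $\kappa_k(\omega)\ge\frac12$ for all scales $k\ge k^\circ$. By Lemma 2, each of these scales has error at most $4\eta_k$. So $k^\circ$ passes the test (7), and $\hat k\le k^\circ$. The error of $\tilde G_{\alpha\beta}(\omega)$ is therefore at most $12\eta_{k^\circ}$.

Moreover $\mu\{k^\circ=k\}\le4n/k$. This is trivial for $k=n+1$, and otherwise follows from Lemma 1(i) at scale $k/2$. These frequencies contribute to the integrated squared error at most
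$$\sum_k\frac{4n}k\,144\,\eta_k^2\lesssim\frac{nL^2}E .$$

Suppose next that $\kappa_{\bar k}(\omega)<\frac12$. By (7) and Lemma 2, the error is at most $8\eta_{\bar k}+2\eta_{\bar k}/\kappa_{\bar k}\le6\eta_{\bar k}/\kappa_{\bar k}$. It is also at most $2$. By Lemma 1(ii), these frequencies contribute at most
$$4\int_0^1\mu\big\{\kappa_{\bar k}\le\min\{\tfrac12,\,3\eta_{\bar k}x^{-1/2}\}\big\}\,dx\lesssim\frac n{\bar k}\,\eta_{\bar k}^{1/(2n)} .$$

Summing over the entries and using (18) and (19),
$$\int\|\tilde G-G\|_F^2\,d\mu\lesssim\frac{nL^2}E+n\Big(\frac L{E\,\bar k^{4n-1}}\Big)^{1/(4n)}\lesssim\frac{nL^3}h+\frac{nL^2}h. \tag{20}$$

**Upper bound: the returned model.** The Hankel operator of $G$ has rank at most $n$ and norm at most one. Its squared Hilbert–Schmidt norm is $\sum_tt\|g_t\|_F^2$, which is therefore at most $n$. So the truncation $G_M=\sum_{t<M}g_tz^{-t}$ satisfies $\|G-G_M\|^2\le n/M\le n/h$.

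By the discrete Parseval identity, $\|P-G_M\|^2$ is the mean of $\|\tilde G-G_M\|_F^2$ over the $M$ frequencies of Step A.iv. Its expectation over $\upsilon$ is $\int\|\tilde G-G_M\|_F^2\,d\mu$, which is $\lesssim nL^3/h$ by (20).

Markov's inequality gives $\|P-G\|^2\lesssim nL^3/h$ with conditional probability at least $0.95$, and hence with total probability above $0.9$. Also $\|P\|^2\le mp$ always, so the error is $\lesssim1$. Taking real parts does not increase it.

**Lower bound.** Apply Lemma 4 with $\tau=\max\{h,2n+1\}$ and $\varepsilon=10^{-3}/\Lambda$. Place $G_\theta$ between the first input and the first output, set the other entries to zero, and take white noise of unit variance. Let $(A,B,C,D)$ be a minimal realization. The matrix $A$ is invertible because $G_\theta$ has no pole at zero.

Call a sample *early* if $d_{i,t}=t+1\le\tau$. Choose the initial states
$$x_{i,0}=-\sum_{t:\ (i,t)\text{ early}}A^{-t-1}Bu_{i,t}.$$
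An early input $u_{i,t}$ then has no effect on the output after time $t$. Its coefficient in the output at time $t$ is $D-CA^{-1}B$, and at time $t-l$ it is $-CA^{-l-1}B$, for $1\le l\le t$. These are the first $d_{i,t}$ Taylor coefficients of $G_\theta$ at zero. Every other input acts through the ordinary impulse response, cut off at the end of its record.

For neighbors $\theta,\theta'$, consider the squared norm of the difference between their responses to a unit input at $(i,t)$. If $d_{i,t}\le\tau$, it is bounded by (12), using $\delta^-$ for early samples and $\delta^+$ for the others. If $d_{i,t}>\tau$, it is bounded by (13).

The inputs are independent and have the same law under both hypotheses. So the Kullback–Leibler divergence between the two laws of the archive is at most
$$\frac12\cdot\frac{20\varepsilon}\tau\sum_{i,t}\rho_{i,t}w_\tau(\max\{d_{i,t},2n+1\})\le10\varepsilon\Lambda\frac{\Psi(\tau)}\tau\le0.01. \tag{21}$$
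Here we used (17) and $\Psi(\tau)\le\Psi(h)=h\le\tau$.

By Pinsker's inequality, the laws of neighbors are within total variation $\frac12$. Under this condition, Assouad's lemma [21, Theorem 2.12] states that every estimator $\hat\theta$ has $\mathbb E_\theta\mathrm H(\hat\theta,\theta)\ge r/4$ for some $\theta$.

Suppose an estimator achieved squared error at most $c\,\varepsilon n/(\tau L)$ with probability at least $0.9$ for every $\theta$. Let $G_{\hat\theta}$ be the member of the family nearest to its output. If $c$ is small enough, (11) gives $\mathrm H(\hat\theta,\theta)\le r/10$ on that event. Then $\mathbb E_\theta\mathrm H(\hat\theta,\theta)\le r/5$ for every $\theta$, a contradiction. Thus
$$\mathcal R\gtrsim\frac n{\tau L}\gtrsim\frac1L\min\Big\{1,\frac nh\Big\}.$$

Finally, suppose the excitation is constant within each record. Apply Lemma 4 with $2\tau$ in place of $\tau$, and start every record from rest. The response to sample $t$ is now observed for $d'=T_i-t$ steps. As $d'$ runs through $1,\dots,T_i$, the numbers $\lceil d'/2\rceil$ run through the depths in that record, with multiplicity. Moreover
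$$w_{2\tau}(\max\{d',2n+1\})\le w_\tau(\max\{\lceil d'/2\rceil,2n+1\}).$$
So (21) still bounds the divergence, and the rest of the argument is unchanged. $\square$

**Remark 1 (The exponent).** The difference of two systems of order $n$ has order up to $2n$. If its time scale is $\tau$, its impulse response can start as slowly as $(t/\tau)^{2n-1}$. The fraction of its energy seen in $d$ steps then behaves like $(d/\tau)^{4n-1}$. Lemma 4 realizes this behavior with stable systems of gain at most one. The upper bound shows that no pair of systems is substantially harder to distinguish.

**Remark 2 (Stationary operation).** Suppose each record has constant excitation $\rho_i\le\frac14$. Then the lower bound also holds for independent records cut from stationary operation. Under hypothesis $\theta$, give the noise in the first output the spectral density $1-\rho_i|G_\theta|^2$, so that this output is white.

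For $\rho_i>0$, the standardized input and the output have covariance
$$\Sigma_\theta=\begin{bmatrix}I&\sqrt{\rho_i}\,H_\theta^T\\ \sqrt{\rho_i}\,H_\theta&I\end{bmatrix}\succeq\tfrac12I,$$
where $H_\theta$ is the Toeplitz matrix of $G_\theta$. The symmetrized divergence for the record is
$$\tfrac12\operatorname{tr}\big[(\Sigma_{\theta'}^{-1}-\Sigma_\theta^{-1})(\Sigma_\theta-\Sigma_{\theta'})\big]\le4\rho_i\|H_\theta-H_{\theta'}\|_F^2.$$
This is eight times the divergence from rest. The total is at most $0.08$, so the same proof applies.

**Remark 3 (A fixed system).** For a fixed system and scale, $\kappa_k$ has a positive minimum. Lemmas 2 and 3 then give the usual error of order $E^{-1/2}$ in Step A.iii. Theorem 1 describes the accuracy that can be guaranteed without prior knowledge of how slow the system is.

## 6 Sorting and cutting archival data

Theorem 1 supplies a noisy counterpart of the rank test in [1]. Fix a target squared error $\epsilon<1$ and put $\tau=n/\epsilon$. Give each candidate segment the *score* $\sum_t\rho_tw_\tau(d_t)$, with depths measured inside that segment.

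A collection of segments has $n/h\le\epsilon$ exactly when its scores sum to at least $\tau$. Under Assumptions 1 and 2, this test is therefore necessary and sufficient for reaching the target, up to the constant and logarithmic factors of Theorem 1. The scores are additive and do not use the outputs.

The effect of cutting the records can be read from (2).

**Corollary 2.** *Delete some samples from an archive of effective size $h$, keeping at least one excited sample. Regard the remaining contiguous segments as records, and let $h'$ be their effective size. Then $h'\le h$, and:*

*(i) If the retained segments have total score at least $\alpha h$ at $\tau=h$, where $0<\alpha\le1$, then $h'\ge\alpha h$.*

*(ii) If every deleted sample is at distance at least $h$ from every excited sample of its record, then $h'=h$.*

*(iii) If the retained segments have length at most $\ell$ and total excitation $E'$, then $h'\le\ell\,(E'/\ell)^{1/(4n)}$.*

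*Proof.* Let $\Psi'$ belong to the new archive. Deletion cannot increase a depth, so $\Psi'\le\Psi$ and $h'\le h$. In (i), $\Psi'(\alpha h)\ge\Psi'(h)\ge\alpha h$. In (ii), an excited sample of depth $d$ keeps depth at least $\min\{d,h\}$, so $\Psi'(h)=h$. In (iii), $h'=\Psi'(h')\le E'(\ell/h')^{4n-1}$. $\square$

Part (ii) shows that silent stretches may be discarded, provided a margin of $h$ samples is left on both sides of the excitation. Part (iii) shows what is lost by keeping only short, well-excited windows. Both conclusions carry over to the minimax error, up to the factors in Theorem 1, whenever the archives satisfy Assumptions 1 and 2.

## 7 Conclusion

For stable systems of order at most $n$ and gain at most one, and under Assumptions 1 and 2, the single number $h$ determines the worst-case value of an archive up to logarithms. It accounts for the number of records, their lengths and the placement of the excitation. It also gives a rule for accepting and trimming segments.

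Several questions remain. The two bounds differ by a factor $L^4$. The upper bound does not cover isolated bursts of unbounded signal-to-noise ratio, and neither bound covers colored inputs or feedback within a record. The algorithm returns a finite impulse response model. Projecting it onto $\mathcal G_n$ costs only a constant factor in error, but we give no efficient method for that projection.
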